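\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Complete integration of a problem with time delay]{Complete Integration
of the Toda Variational Problem\\ with Time Delay by Its Noether Constants of Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We find all solutions on the real line of the Euler--Lagrange equation of the
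scalar Lagrangian $\frac12\dot q(t)^2-e^{q(t-\tau)-q(t)}$, that is, all
travelling waves of the Toda lattice. A family of Noether constants of motion
with memory forms an entire function. We determine which entire functions occur,
and prove that each level set is a finite-dimensional torus of motions with
quasi-periodic velocity, accompanied in one explicit case by homoclinic motions.
No boundedness, smallness, decay or periodicity is assumed. The momentum gives a
sharp bound on the dimension of the torus, and every extremal on a half-line has
asymptotically quasi-periodic velocity.
\end{abstract}

\maketitle


\section{Introduction}

Symmetries of a variational problem are valued for the conservation laws that
they produce, and conservation laws for the equations that they allow us to solve.
Without delay the mechanism is well understood. Each constant of motion given by
Noether's theorem lowers the order of the Euler--Lagrange equations, and with
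enough of them the extremals are found by quadratures. For a scalar autonomous
problem the energy alone is enough.

Frederico and Torres \cite{FT} began the study of Noether's theorem for problems
with time delay with this use in mind; see also \cite{FOT}. Their constants of
motion are pointwise expressions and rest on a delayed DuBois--Reymond condition.
Dorodnitsyn, Kozlov and Meleshko observed that, once a delay is present, this
condition is not equivalent to the Euler--Lagrange equation
(cf. Example~\ref{ex:1}). They derived differential-difference identities that
give first integrals in special cases, and applied them to integration
\cite{DKM1,DKM2}. In general one has to allow constants with memory, which contain
integrals along the trajectory, as in the nonlocal Noether theorem of Bakker and
Scheel \cite{BS}. Even then the original purpose meets an obstacle. The state of a
problem with delay is a function on an interval, so finitely many constants leave
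infinitely many unknowns. Can conservation laws nevertheless reduce a nonlinear
problem with delay to finitely many degrees of freedom, and produce its general
solution?

We show that they can, for the scalar functional
\begin{equation}
\label{P}
\mathcal I^\tau[q(\cdot)]
=\int\Bigl(\tfrac12\dot q(t)^2-e^{q(t-\tau)-q(t)}\Bigr)dt,
\end{equation}
where $\tau>0$ is arbitrary. Its Euler--Lagrange equation \cite{Hughes} is
\begin{equation}
\label{EL}
\mathcal L[q](t):=\ddot q(t)-e^{q(t-\tau)-q(t)}+e^{q(t)-q(t+\tau)}=0.
\end{equation}
There is a Noether constant $\Delta(z)$ for every $z\in\C$. We prove that along
any solution of \eqref{EL} on $\R$ one has $\Delta=\cosh\Omega$, where $\Omega$
maps the upper half-plane conformally onto a slit domain of an explicit shape,
which we call an antenna. Every antenna occurs. The extremals with a given antenna
form a torus and are written with theta functions. For antennas of one special
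kind there is, in addition, an explicit family of extremals homoclinic to the
torus. There are no other solutions on $\R$. The Noether momentum turns out to be
a capacity of the antenna, and this gives the exact maximal dimension of the tori
for each value of the momentum. Finally, on an infinite horizon the velocity of
any extremal approaches that of a motion on one of the tori. These results concern
the functional \eqref{P} and its extremals, which need not be minimizers. On a
finite horizon the conservation laws remain valid, but we do not solve the
boundary value problem.

With $q_n(t)=q(t+n\tau)$, equation \eqref{EL} describes the travelling waves of the
Toda lattice. Up to a Galilean drift and time reversal, every wave of nonzero speed
has this form. Toda found the periodic cnoidal waves and the soliton \cite{Toda}.
For general anharmonic chains, particular waves have been constructed by
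variational methods \cite{FW,Herrmann}, and waves of small amplitude have been
studied by bifurcation theory \cite{GLR,Iooss}. The description of the whole
solution set is singled out as a fundamental problem in \cite{Herrmann}. To our
knowledge it has not been carried out before for any smooth anharmonic chain.

Several of our tools are classical. The Lax pair is Flaschka's \cite{Flaschka}.
Lax pairs for delay reductions of the Toda lattice appear in \cite{JS}, and
conserved quantities built from time-ordered products appear in \cite{MNM}. The
principle that an operator fixed by an isospectral flow has finitely many spectral
gaps goes back to Novikov \cite{Novikov}; we use it in the language of transfer
matrices acting on Weyl functions, as in \cite{Remling}. Parametrizing
discriminants by slit domains is an idea of Marchenko and Ostrovskii \cite{MO},
and the homoclinic extremals come from the double commutation method \cite{GT}.
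What is new is the a priori bound that makes these tools apply to every extremal,
the class of domains, the exact description of the level sets, and its
consequences.

Section~\ref{sec:review} recalls what we need about the lattice without delay. In
Section~\ref{sec:main} we construct the constants of motion
(Theorem~\ref{thm:noether}), reduce the problem to finite dimension
(Theorem~\ref{thm:red}), and obtain the general solution
(Theorem~\ref{thm:main}). We then count the degrees of freedom
(Theorem~\ref{thm:count}) and treat the infinite horizon
(Theorem~\ref{thm:horizon}). Section~\ref{sec:ex} contains two examples.


\section{Review of the Classical Theory of the Toda Lattice}
\label{sec:review}

The facts stated in this section without a reference can be found in
\cite{Teschl}. We write $\C_+$ for the open upper half-plane.

\begin{definition}[Jacobi operator]
A \emph{Jacobi operator} is an operator on $\ell^2(\Z)$ of the form
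$(Jy)_n=a_ny_{n+1}+a_{n-1}y_{n-1}+b_ny_n$, where $a_n>0$, $b_n\in\R$, and the
sequences $a_n$, $1/a_n$, $b_n$ are bounded. Its \emph{shift} $SJ$ has
coefficients $a_{n+1}$, $b_{n+1}$.
\end{definition}

The Toda lattice is the system
\begin{equation}
\label{toda}
\dot a_n=\tfrac12a_n(b_{n+1}-b_n),\qquad \dot b_n=a_n^2-a_{n-1}^2 .
\end{equation}
Each Jacobi operator is the initial value of exactly one solution $J(t)$ with
bounded coefficients. This solution is global, and its spectrum $\sigma(J(t))$
does not depend on $t$. For $z\in\C$ consider the linear equations
\begin{equation}
\label{lax}
Jy=zy,\qquad \dot y_n=\tfrac12(a_ny_{n+1}-a_{n-1}y_{n-1}).
\end{equation}
In terms of the column $Y_n=(y_n,a_{n-1}y_{n-1})$ they read $Y_{n+1}=A_nY_n$ and
$\dot Y_n=B_nY_n$, where
\begin{equation}
\label{AB}
A_n=\frac1{a_n}\begin{pmatrix}z-b_n&-1\\ a_n^2&0\end{pmatrix},\qquad
B_n=\begin{pmatrix}\frac12(z-b_n)&-1\\ a_{n-1}^2&-\frac12(z-b_n)\end{pmatrix}.
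\end{equation}
System \eqref{toda} is the compatibility condition
$\dot A_n=B_{n+1}A_n-A_nB_n$. Hence every vector $Y_0(0)$ extends to a unique
solution of \eqref{lax}, and
\begin{equation}
\label{gron}
|Y_n(t)|\le e^{C|t-s|}|Y_n(s)|
\end{equation}
with $C$ independent of $n$.

Since $\det A_n=1$, the equation $Jy=zy$ has, up to a factor, at most one solution
that is square summable at $+\infty$, and likewise at $-\infty$. For
$z\notin\sigma(J)$ both exist, and their vectors $Y_0$ span two different lines
$\ell^+(J)$ and $\ell^-(J)$. The matrix $A_0$ maps $\ell^\pm(J)$ onto
$\ell^\pm(SJ)$. By \eqref{gron}, the evolution $\dot Y_0=B_0Y_0$ maps
$\ell^\pm(J(s))$ onto $\ell^\pm(J(t))$.

Let $J_+$ and $J_-$ be the restrictions of $J$ to $n\ge0$ and $n\le-1$. For
$z\notin[-\|J\|,\|J\|]$ the lines $\ell^-$ and $\ell^+$ are spanned by $(1,m_-)$
and $(m_+,1)$, where
\begin{equation}
\label{weyl}
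\begin{split}
m_+(z)&=\langle\delta_0,(z-J_+)^{-1}\delta_0\rangle=z^{-1}+b_0z^{-2}+O(z^{-3}),\\
m_-(z)&=a_{-1}^2\langle\delta_{-1},(z-J_-)^{-1}\delta_{-1}\rangle
=a_{-1}^2\bigl(z^{-1}+b_{-1}z^{-2}\bigr)+O(z^{-3}).
\end{split}
\end{equation}
These \emph{Weyl functions} have negative imaginary part in $\C_+$, and together
they determine $J$. Put $G_{jk}=\langle\delta_j,(z-J)^{-1}\delta_k\rangle$. The
matrix that acts as $+1$ on $\ell^-$ and as $-1$ on $\ell^+$ is
\begin{equation}
\label{Pi}
\begin{split}
\Pi&=\frac1{1-m_+m_-}
\begin{pmatrix}1+m_+m_-&-2m_+\\ 2m_-&-1-m_+m_-\end{pmatrix}\\
&=\begin{pmatrix}1+2a_{-1}G_{0,-1}&-2G_{00}\\
2a_{-1}^2G_{-1,-1}&-1-2a_{-1}G_{0,-1}\end{pmatrix}.
\end{split}
\end{equation}
It is holomorphic off $\sigma(J)$ and at infinity, where it equals $\diag(1,-1)$.
The pair $\delta_0,\delta_{-1}$ is cyclic for $J$. Therefore $\sigma(J)$ is an
infinite set, and
\begin{equation}
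\label{mu}
\tfrac12\bigl(\Pi_{21}(z)-\Pi_{12}(z)\bigr)=\int\frac{d\mu(x)}{z-x}
\end{equation}
for a finite positive measure $\mu$ with support $\sigma(J)$.

\begin{definition}[Isospectral torus]
Let $E$ be a union of $g+1$ disjoint compact intervals of positive length. Its
\emph{gaps} are the $g$ bounded components of $\R\setminus E$. Let $R_E$ be the
monic polynomial with simple zeros at the $2g+2$ endpoints, and let
$\sqrt{R_E}\sim z^{g+1}$ be its square root on $\C\setminus E$. We denote by
$\mathcal T(E)$ the set of Jacobi operators with spectrum $E$ for which
$\sqrt{R_E}\,\Pi$ is a polynomial matrix. These are the reflectionless operators
with spectrum $E$.
\end{definition}

\begin{theorem}[{Finite-gap solutions \cite{DT,Krichever}, \cite[Chapters 8, 9, 13]{Teschl}}]
\label{thm:fg}
There are a homeomorphism $\omega\mapsto J_\omega$ of $\T^g=\R^g/\Z^g$ onto
$\mathcal T(E)$, vectors $U,V\in\R^g$, and $\beta\in\R$ such that
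$SJ_\omega=J_{\omega+U}$, the curve $t\mapsto J_{\omega+tV}$ solves \eqref{toda},
and along this curve
\[
b_0(t)=\beta+\frac{d}{dt}\log\frac{\theta(\omega+tV+U)}{\theta(\omega+tV)} .
\]
Here $\theta$ is the Riemann theta function of the surface of $\sqrt{R_E}$, which
is positive on $\T^g$ (with $\theta=1$ if $g=0$), and $U$, $V$, $\beta$ are given
by abelian integrals on that surface.
\end{theorem}

The next result is used only for the infinite horizon.

\begin{theorem}[Szeg\H{o} asymptotics \cite{CSZ,PY}]
\label{thm:szego}
Suppose that the spectral measure of a half-line Jacobi operator with coefficients
$a_n,b_n$, $n\ge0$, is the sum of finitely many atoms and of a measure $f(x)dx$ on
$E$ with $\int_E|R_E|^{-1/2}\log f\,dx>-\infty$. Then some operator in
$\mathcal T(E)$ has coefficients $a_n^\infty,b_n^\infty$ with
$|a_n-a_n^\infty|+|b_n-b_n^\infty|\to0$ as $n\to+\infty$.
\end{theorem}


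\section{Main Results: complete integration with time delay}
\label{sec:main}

In Section~\ref{sub1} we construct the constants of motion, and in
Section~\ref{sub2} we find the restrictions on their values. Section~\ref{sub3}
shows that there are no further restrictions and gives all the extremals. Two
consequences are drawn in Section~\ref{sub4}.


\subsection{Constants of motion with memory}
\label{sub1}

\begin{definition}[Extremals]
A \emph{complete extremal} is a real $C^2$ solution of \eqref{EL} on $\R$. An
\emph{extremal on $[t_1,\infty)$} is a real continuous function on
$[t_1-\tau,\infty)$ that is of class $C^2$ and satisfies \eqref{EL} on
$[t_1,\infty)$. We identify extremals that differ by an additive constant.
\end{definition}

\begin{notation}
For a given function $q(\cdot)$ we put
\[
a(t)=e^{(q(t)-q(t+\tau))/2},\qquad a_n(t)=a(t+n\tau),\qquad
b_n(t)=-\dot q(t+n\tau).
\]
We write $A(t)$ and $B(t)$ for the corresponding matrices $A_0$ and $B_0$ of
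\eqref{AB}, and $T(t)$ for the matrix that takes $Y(t)$ to $Y(t+\tau)$ along the
solutions of $\dot Y=BY$. Finally,
\begin{gather*}
M(z,t)=A(t)^{-1}T(t),\qquad \Delta(z,t)=\tfrac12\tr M(z,t),\\
C_1=\dot q(t)+\int_{t-\tau}^ta(s)^2ds,\qquad
C_2=\tfrac12\dot q(t)^2+a(t-\tau)^2+\int_{t-\tau}^ta(s)^2\dot q(s)\,ds .
\end{gather*}
The matrix $M$ is entire in $z$, real for real $z$, and has determinant $1$.
\end{notation}

\begin{theorem}[Noether identities with memory]
\label{thm:noether}
Every function $q(\cdot)$ of class $C^2$ satisfies
\begin{equation}
\label{noether}
\frac{dC_1}{dt}=\mathcal L[q],\qquad
\frac{dC_2}{dt}=\dot q\,\mathcal L[q],\qquad
\frac{\partial\Delta}{\partial t}=\tfrac12M_{12}\,\mathcal L[q].
\end{equation}
The \emph{momentum} $C_1$, the \emph{energy} $C_2$, and the \emph{discriminant}
$\Delta(z)$ are constant along every extremal.
\end{theorem}

\begin{proof}
By definition $2\dot a(t)=a(t)(\dot q(t)-\dot q(t+\tau))$. The first two identities
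follow by differentiation, and so does
\[
\dot A(t)=B(t+\tau)A(t)-A(t)B(t)+\frac{\mathcal L[q](t)}{a(t)}\,e_{11},
\]
where $e_{jk}$ are the matrix units. Moreover
$\dot T(t)=B(t+\tau)T(t)-T(t)B(t)$ and $A^{-1}e_{11}=-a\,e_{21}$. Hence
\[
\dot M=BM-MB+\mathcal L[q]\,e_{21}M,
\]
and we take the trace. The computation at time $t$ uses no derivative of $q$ to the
left of $t$, so it also applies to extremals on a half-line.
\end{proof}

\begin{remark}
Under $q\mapsto q+s\xi$, the first variation of the integrand of \eqref{P} is
\[
\frac{d}{dt}\Bigl(\dot q\,\xi+\int_{t-\tau}^ta^2\xi\Bigr)-\xi\,\mathcal L[q].
\]
Thus \eqref{noether} says that $\xi=1$, $\xi=\dot q$ and $\xi=\frac12M_{12}(z,t)$
are symmetries of \eqref{P} up to a gauge term with finite memory, and that $C_1$,
$C_2$ and $\Delta(z)$ are their Noether constants. For variational symmetries of
the lattice without delay see \cite{PS}. For a problem on a finite horizon
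$[t_1,t_2]$, as in \cite{FT}, the conservation laws hold on $[t_1,t_2-\tau]$.
\end{remark}

Conservation of momentum already excludes unbounded velocities.

\begin{lemma}[A priori bound]
\label{lem:bound}
Along a complete extremal, $\dot q$, $a$ and $1/a$ are bounded by a constant that
depends only on $\tau$ and $C_1$. For an extremal on $[t_1,\infty)$ the same holds
on $[t_1+\tau,\infty)$.
\end{lemma}

\begin{proof}
Let $r=2\log a$. Integrating the expression for $C_1$ over $[t,t+\tau]$ gives
\begin{equation}
\label{tent}
r(t)=\int_{t-\tau}^{t+\tau}(\tau-|t-s|)\,e^{r(s)}ds-\tau C_1 .
\end{equation}
In particular $r\ge-\tau C_1$. Let $I$ be an interval of length $\tau$ on which
\eqref{EL} holds, and let $X$ be the mean of $e^r$ over $I$. For $s\in I$ we have
$\int_I(\tau-|t-s|)\,dt\ge\tau^2/2$. Averaging \eqref{tent} over $I$ and using
Jensen's inequality, we get
\[
\log X\ge\tfrac12\tau^2X-\tau C_1 .
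\]
This bounds $X$ from above, independently of $I$. Now \eqref{tent} bounds $r$ from
above, and the expression for $C_1$ bounds $\dot q$.
\end{proof}

Consequently, for a complete extremal the sequences $a_n(t)$, $b_n(t)$ define a
Jacobi operator $J(t)$. It solves \eqref{toda} and satisfies $J(t+\tau)=SJ(t)$. By
uniqueness for \eqref{toda}, a complete extremal is determined by $J(0)$.

\begin{remark}
\label{rem:cont}
For fixed $z$, the number $\Delta(z,t)$ depends only on the restriction of $\dot q$
to $[t-\tau,t+\tau]$. By Gronwall's inequality this dependence is Lipschitz on
bounded sets for the uniform norm. We use two consequences.
\begin{enumerate}
\item[(a)] Two complete extremals have the same discriminant if the difference of
their velocities tends to $0$ as $t\to+\infty$, or as $t\to-\infty$.
\item[(b)] By Lemma~\ref{lem:bound}, equation \eqref{EL} and the Arzel\`a--Ascoli
theorem, any sequence of translates $q(s_j+\cdot)-q(s_j)$ of an extremal, with
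$|s_j|\to\infty$, has a subsequence that converges in $C^2_{\rm loc}$ to a complete
extremal. The limit has the same discriminant as $q$.
\end{enumerate}
\end{remark}


\subsection{Reduction to finitely many degrees of freedom}
\label{sub2}

The possible discriminants are described by the following domains. One starts
from a half-plane with a step,
\[
D_*=\{\Im w>0\}\cup\{\Re w<0,\ \Im w>-\pi\},
\]
raises a vertical mast on the edge of the step, and attaches horizontal arms to it
at heights that are multiples of $\pi$.

\begin{definition}[Antenna]
An \emph{antenna} is a domain
\[
D=D_*\setminus\Bigl([0,ih]\cup
\bigcup_{k\in\Z,\ 0\le k\le h/\pi}\bigl(i\pi k+[-u_k,v_k]\bigr)\Bigr),
\]
where $h,u_k,v_k\in[0,\infty)$ and $v_0=0$. It has a \emph{left arm} at height
$\pi k$ if $u_k>0$, and a \emph{right arm} if $v_k>0$. The antenna is
\emph{capped} if $h=0$ and $u_0>0$, or if $h=\pi k$ and $u_kv_k>0$ for some
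$k\ge1$. Its \emph{genus} $g$ is the number of its arms, minus one if it is capped.
\end{definition}

\begin{lemma}[The conformal map of an antenna]
\label{lem:map}
Let $D$ be an antenna of genus $g$.
\begin{enumerate}
\item[(i)] There is a unique conformal map $\Omega_D$ of $\C_+$ onto $D$ such that
\begin{equation}
\label{norm}
\Omega_D(z)-\tfrac12\tau z+\log z\quad\text{is holomorphic and zero at infinity.}
\end{equation}
It extends continuously to $\R$.
\item[(ii)] The vertical sides of $D$ correspond to a union $E=E_D$ of $g+1$
disjoint compact intervals. If $D$ is not capped, then $E$ is the set of real zeros
of $\Re\Omega_D$. If $D$ is capped, there is exactly one more real zero
$\lambda=\lambda_D$, and $\Omega_D(\lambda)\in i\pi\Z$.
\item[(iii)] The functions $\cosh\Omega_D$ and $\sinh\Omega_D/\sqrt{R_E}$ are entire
and real on $\R$. The first of them determines $D$.
\end{enumerate}
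\end{lemma}

\begin{proof}
(i) The domain $D$ is a simply connected polygon with slits. Let $\Omega$ be a
Riemann map onto $D$ with $\Omega(\infty)=\infty$. The total turning of the
boundary at the finite vertices is zero. So the Schwarz--Christoffel formula
\cite{DrT} gives $\Omega'=c\prod(z-x_j)^{\beta_j}$ with $x_j\in\R$,
$\beta_j\in\{-\frac12,\frac12,1\}$, $\sum\beta_j=0$ and $c>0$. Thus
$\Omega-cz-c'\log z-c''$ is holomorphic and zero at infinity for some $c'\in\R$
and $c''\in\C$. Since $\Im\Omega(x)$ equals $0$ for large positive $x$ and $-\pi$
for large negative $x$, we have $c''\in\R$ and $c'=-1$. Exactly one increasing
affine change of $z$ makes $c=\tau/2$ and $c''=0$.

(ii) Follow the boundary of $D$. The passage around an arm lies between two
vertical sides and so corresponds to a gap of $E$. The only exception occurs when
$D$ is capped. Then the two top arms share one gap or, if $h=0$, the arm
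corresponds to points to the right of $E$. In that case, and only then, a
horizontal side crosses the imaginary axis. It does so once, at $ih\in i\pi\Z$.

(iii) The values of $\Omega_D$ lie in $i\R$ on $E$ and in $\R+i\pi\Z$ on the rest
of $\R$. Both functions are therefore real on $\R$ and extend by reflection. At an
endpoint $e$ of $E$ the second one is $O(|z-e|^{-1/2})$, so the singularity is
removable. Finally, $\cosh\Omega_D$ determines $\Omega_D$ up to a sign and a
constant in $2\pi i\Z$, and these are fixed by \eqref{norm}.
\end{proof}

Theorem~\ref{thm:red} places every complete extremal in a finite-dimensional
family.

\begin{theorem}[Reduction]
\label{thm:red}
For every complete extremal there is an antenna $D$ such that
$\Delta=\cosh\Omega_D$ and
\begin{equation}
\label{exp}
\Omega_D(z)=\frac{\tau z}2-\log z-\frac{C_1}z+\frac{C_2}{z^2}+O(z^{-3}).
\end{equation}
Either $J(0)\in\mathcal T(E_D)$, or $D$ is capped and
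$\sigma(J(0))=E_D\cup\{\lambda_D\}$.
\end{theorem}

\begin{proof}
Unless a time is indicated, all quantities are taken at $t=0$. We write
$\sigma=\sigma(J(0))$.

\emph{Step 1: the eigenvalues of $M$.}
Let $z\in\C_+$. Since $J(\tau)=SJ(0)$, both $A$ and $T$ map $\ell^\pm(J(0))$ onto
$\ell^\pm(J(\tau))$. So $M$ leaves $\ell^-$ and $\ell^+$ invariant. On $\ell^-$, the
matrix $A$ multiplies the first component by $(z+\dot q-m_-)/a$, and $T$ multiplies
it by
\[
\exp\int_0^\tau\Bigl(\tfrac12(z+\dot q(s))-m_-(z,s)\Bigr)ds .
\]
Because $\frac12\int_0^\tau\dot q=-\log a$, the eigenvalue of $M$ on $\ell^-$ is
$e^{\Omega(z)}$, where
\[
\Omega(z)=\frac{\tau z}2-\log\bigl(z+\dot q(0)-m_-(z,0)\bigr)
-\int_0^\tau m_-(z,s)\,ds .
\]
The argument of the logarithm lies in $\C_+$, and we take the principal branch.
Then $\Omega$ is holomorphic in $\C_+$, and by \eqref{weyl} it satisfies
\eqref{norm} and \eqref{exp}. Since $\det M=1$,
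\begin{equation}
\label{MPi}
M=\cosh\Omega\cdot I+\sinh\Omega\cdot\Pi,\qquad \Delta=\cosh\Omega .
\end{equation}

\emph{Step 2: $\Pi$ is algebraic.}
Neither $\sinh\Omega$ nor $\Pi_{12}$ vanishes identically. By \eqref{MPi},
\[
\Pi_{jk}/\Pi_{12}=(M-\Delta I)_{jk}/M_{12}.
\]
The left-hand side is meromorphic at infinity. The right-hand side is meromorphic
in $\C$ and real on $\R$. So these ratios are real rational functions. Clearing
denominators, we obtain real polynomials $F$, $K$, $H$ without a common zero, with
$H$ monic, such that
\begin{equation}
\label{N}
N:=\begin{pmatrix}H&-2F\\2K&-H\end{pmatrix}=\rho\,\Pi
\qquad\text{on }\C\setminus\sigma
\end{equation}
for a scalar function $\rho$. The matrices $N$ and $\Pi$ never vanish, so $\rho$ is
holomorphic and has no zeros on $\C\setminus\sigma$. From $\Pi^2=I$ we get
$\rho^2=R$, where $R=H^2-4FK$. The polynomial $R$ is monic because $H/\rho\to1$ at
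infinity, and its zeros lie in $\sigma$. Furthermore $M-\Delta I=wN$ with
$w=\sinh\Omega/\rho$. Since $N$ never vanishes, $w$ is entire and real on $\R$.
Thus
\begin{equation}
\label{pell}
e^{\pm\Omega}=\Delta\pm w\rho\qquad\text{in }\C_+ .
\end{equation}

\emph{Step 3: the spectrum.}
By \eqref{mu}, $\int(z-x)^{-1}d\mu(x)=(F+K)/\rho$. The boundary values of this
function are real where $R>0$. Where $R<0$ they are purely imaginary, with finitely
many zeros. By Stieltjes inversion, $\sigma=\{x\in\R:R(x)\le0\}$.

Let $R(x)=0$. Then $4F(x)K(x)=H(x)^2\ge0$ and $N(x)\ne0$, so $F(x)+K(x)\ne0$. Also
\[
\mu(\{x\})^2=\lim_{\varepsilon\downarrow0}
\frac{(i\varepsilon)^2\,(F+K)^2(x+i\varepsilon)}{R(x+i\varepsilon)} .
\]
This limit is finite and nonnegative. Hence $x$ is either a simple zero of $R$, or
a double zero with $R''(x)>0$. It follows that $\sigma$ consists of a finite union
$E$ of disjoint compact intervals, whose endpoints are the simple zeros of $R$, and
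of isolated points, which are the double zeros. The set $E$ is not empty, because
$\sigma$ is infinite; let it have $g$ gaps. If $\sigma=E$, then $R=R_E$ and
$J(0)\in\mathcal T(E)$.

\emph{Step 4: the boundary values of $\Omega$.}
By \eqref{pell}, $\Omega$ extends continuously to $\R$. On $\sigma$ we have
$|e^\Omega|=|e^{-\Omega}|$, and on $\R\setminus E$ the number $e^\Omega$ is real.
Therefore
\begin{equation}
\label{bv}
\Re\Omega=0\ \text{ on }\sigma,\qquad \Im\Omega\in\pi\Z\ \text{ on }\R\setminus E .
\end{equation}
The function $\sinh\Omega=w\rho$ is the product of $\sqrt{R_E}$ and a real entire
function. From $\Omega'=\cosh\Omega\,(\sinh\Omega)'-\sinh\Omega\,(\cosh\Omega)'$ we
see that $\sqrt{R_E}\,\Omega'$ is real entire. By \eqref{norm} it is a polynomial
of degree $g+1$ with leading coefficient $\tau/2$. By \eqref{bv} and Rolle's theorem
it has a zero $x_j$ in the $j$th gap, $j=1,\dots,g$. Its remaining zero $x_0$ is
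then real, and
\[
\Omega'(z)=\frac\tau2\,(z-x_0)\,\eta(z),\qquad
\eta(z)=\frac{(z-x_1)\cdots(z-x_g)}{\sqrt{R_E(z)}} .
\]
On the real axis, $\eta$ is negative to the left of $E$, positive to the right of
$E$, and a negative multiple of $i$ inside $E$. In the $j$th gap it is positive
before $x_j$ and negative after $x_j$.

Now follow the path $\Omega(x)$ as $x$ increases from $-\infty$ to $+\infty$.
\begin{itemize}
\item On $E$ it moves along the imaginary axis, upwards for $x<x_0$ and downwards
for $x>x_0$.
\item On a gap to the left of $x_0$ it makes a horizontal excursion to the left and
returns to the axis. On a gap to the right of $x_0$ it does the same to the right.
The heights are multiples of $\pi$.
\item By \eqref{norm} its height is $-\pi$ to the left of $E$ and $0$ to the right
of $E$. It must therefore rise somewhere, so $x_0>\min E$, and it begins by running
from $-\infty-i\pi$ to $-i\pi$. Its greatest height is $h=\Im\Omega(x_0)\ge0$.
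\item If $x_0$ lies in the $j$th gap, then $x_0\ne x_j$, because $\Omega'$ has
integral zero over that gap. The signs of $\Omega'$ there are $-,+,-$. So the path
makes an excursion to the left and then one to the right, both at height $h>0$.
\item If $x_0\le\max E$, the path ends by running from $0$ to $+\infty$. If
$x_0>\max E$, then $h=0$, and this last run is preceded by an excursion to the left.
\end{itemize}
In all cases the path is the boundary of an antenna $D$. It traverses
$\partial D_*$ once, and it traverses the mast and each arm once in each direction.

\emph{Step 5: $\Omega$ is conformal.}
Apply the argument principle on large half-discs. The mast and the arms contribute
nothing to the winding numbers, and $\Omega(z)\sim\tau z/2$ on the arcs. So a point
off the path has one preimage in $\C_+$ if it lies in $D$, and none otherwise.
Suppose that $\Omega(z)=\Omega(x)$ with $z\in\C_+$ and $x\in\R$. Choose a small
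disc $O$ around $z$ and an open half-disc $O'$ at $x$, disjoint from $O$, with
$\Omega(O')\subset\Omega(O)$. The open set $\Omega(O')$ contains a point off the
path, and this point has two preimages, a contradiction.

Hence $\Omega=\Omega_D$ and $E=E_D$. By \eqref{bv} and Lemma~\ref{lem:map}(ii),
either $\sigma=E$, or $D$ is capped and $\sigma=E\cup\{\lambda_D\}$.
\end{proof}

\begin{remark}[Elimination of the delay]
The polynomial $R$ is determined by the spectrum, so it is the same at all times.
The matrix \eqref{N} thus satisfies $\dot N=BN-NB$, that is,
\[
\dot F=uF-H,\qquad \dot K=vH-uK,\qquad \dot H=2(vF-K),
\]
with $u=z+\dot q(t)$ and $v=a(t-\tau)^2$. By \eqref{weyl} and \eqref{Pi}, $u$ and
$v$ are the polynomial parts of $H/F$ and $K/F$. This is a closed system of
finitely many ordinary differential equations, without delay, for the coefficients
of $F$, $K$ and $H$.
\end{remark}


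\subsection{The general solution}
\label{sub3}

We first show that every antenna occurs, together with its whole torus.

\begin{theorem}[Extremals with quasi-periodic velocity]
\label{thm:torus}
Let $D$ be an antenna of genus $g$, and let $\theta$, $V$, $\beta$ be attached to
$E_D$ by Theorem~\ref{thm:fg}. For every $\omega\in\T^g$ the function
\begin{equation}
\label{qomega}
q_\omega(t)=-\beta t+\log\frac{\theta(\omega+tV)}{\theta(\omega+(t+\tau)V)}
\end{equation}
is a complete extremal with $J(0)=J_\omega$ and $\Delta=\cosh\Omega_D$.
\end{theorem}

\begin{proof}
Write $\Omega=\Omega_D$, and consider the solution $J(t)=J_{\omega+tV}$ of
\eqref{toda}. Let $A=A_0(0)$, let $T$ be the evolution matrix of
$\dot Y_0=B_0Y_0$ from time $0$ to time $\tau$, and let $\Pi$ belong to $J(0)$. By
Lemma~\ref{lem:map}(iii) and the definition of $\mathcal T(E_D)$, the matrix
\[
M_*=\cosh\Omega\cdot I+\sinh\Omega\cdot\Pi
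\]
is entire. It has determinant $1$ and preserves $\ell^\pm(J(0))$. By \eqref{norm},
for all large $|z|$ it acts on $\ell^-$ as multiplication by
$z^{-1}e^{\tau z/2}(1+O(1/z))$.

The matrix $X=TM_*^{-1}A^{-1}$ is entire, has determinant $1$, and maps
$\ell^\pm(SJ(0))$ onto $\ell^\pm(J(\tau))$. Let $\Phi(J)$ be the matrix with
columns $(1,m_-)$ and $(m_+,1)$, which tends to $I$ as $z\to\infty$. For large
$|z|$,
\[
X=\Phi(J(\tau))\,\diag(\kappa,\kappa')\,\Phi(SJ(0))^{-1}.
\]
Computing first components as in Step 1 above, we find
\[
\kappa=\frac{a_0(0)\,e^{-\Omega}}{z-b_0(0)-m_-(z,0)}\,
\exp\int_0^\tau\Bigl(\tfrac12(z-b_0(s))-m_-(z,s)\Bigr)ds .
\]
As $z\to\infty$ in $\C$, this tends to
$\kappa_0=a_0(0)\exp\bigl(-\frac12\int_0^\tau b_0\bigr)>0$, and
$\kappa\kappa'\to1$. By Liouville's theorem, $X=\diag(\kappa_0,1/\kappa_0)$. So the
function $m_+$ of $J(\tau)$ is $\kappa_0^2$ times that of $SJ(0)$. Both behave like
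$1/z$, whence $\kappa_0=1$ and $X=I$.

The operators $J(\tau)$ and $SJ(0)$ now have the same Weyl functions and are
therefore equal. This means that $\tau V=U$ in $\T^g$, and then
$J(t+\tau)=SJ(t)$ for all $t$. In particular $\dot q_\omega=-b_0$. By
\eqref{toda}, the quantity $\log a_0(t)-\frac12\int_t^{t+\tau}b_0$ is constant, and
its value is $\log\kappa_0=0$. Hence
$a_0(t)^2=e^{q_\omega(t)-q_\omega(t+\tau)}$, and the equation for $\dot b_0$ in
\eqref{toda} is \eqref{EL}. Finally, $X=I$ gives $M=M_*$, so
$\Delta=\cosh\Omega$.
\end{proof}

To insert or remove the eigenvalue $\lambda_D$ we use double commutation \cite{GT}.
We verify directly the version that we need.

\begin{lemma}[Double commutation with time delay]
\label{lem:dc}
Let $q$ be a complete extremal, let $y_n(t)$ be a real solution of \eqref{lax} with
$z=\lambda\in\R$, and let $\varepsilon=\pm1$. Suppose that $c$ is a positive
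function such that $c_n(t)=c(t+n\tau)$ satisfies
\begin{equation}
\label{c}
c_n-c_{n-1}=\varepsilon y_n^2,\qquad \dot c_n=\varepsilon a_ny_ny_{n+1}.
\end{equation}
Then $\tilde q(t)=q(t)-\log\bigl(c(t)/c(t-\tau)\bigr)$ is a complete extremal. The
sequence $\tilde y_n=y_n/\sqrt{c_nc_{n-1}}$ solves \eqref{lax} for $\tilde q$ with
the same $\lambda$, and $\varepsilon\tilde y_n^2=1/c_{n-1}-1/c_n$.
\end{lemma}

\begin{proof}
The coefficients of $\tilde q$ are
\[
\tilde a_n^2=a_n^2\,\frac{c_{n+1}c_{n-1}}{c_n^2},\qquad
\tilde b_n=b_n+\frac{\dot c_n}{c_n}-\frac{\dot c_{n-1}}{c_{n-1}} .
\]
From $\dot Y_{n+1}=B_{n+1}Y_{n+1}$ we get
$\ddot c_n=\varepsilon a_n^2(y_{n+1}^2-y_n^2)$. With \eqref{c} this gives
$c_n\ddot c_n-\dot c_n^2=a_n^2(c_{n+1}c_{n-1}-c_n^2)$, that is,
$\frac{d^2}{dt^2}\log c_n=\tilde a_n^2-a_n^2$. Hence
$\mathcal L[\tilde q]=\mathcal L[q]=0$. Again by \eqref{c},
\begin{align*}
\sqrt{c_nc_{n-1}}\;\tilde a_n\tilde y_{n+1}&=a_ny_{n+1}-y_n\,\dot c_n/c_n,\\
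\sqrt{c_nc_{n-1}}\;\tilde a_{n-1}\tilde y_{n-1}
&=a_{n-1}y_{n-1}+y_n\,\dot c_{n-1}/c_{n-1}.
\end{align*}
The sum and the difference of these identities yield the two equations
\eqref{lax} for $\tilde y$. The last assertion is immediate from \eqref{c}.
\end{proof}

We can now list all the solutions of \eqref{EL} on the real line.

\begin{theorem}[Complete integration]
\label{thm:main}
An entire function is the discriminant of a complete extremal if and only if it is
$\cosh\Omega_D$ for an antenna $D$, which is then unique. Let $D$ have genus $g$.
\begin{enumerate}
\item[(i)] If $D$ is not capped, the complete extremals with discriminant
$\cosh\Omega_D$ are exactly the functions $q_\omega$ in \eqref{qomega}, with
$\omega\in\T^g$.
\item[(ii)] If $D$ is capped, they are exactly the functions $q_\omega$ and the
functions
\begin{equation}
\label{qgamma}
q_{\omega,\gamma}(t)=q_\omega(t)-\log\frac{c(t)}{c(t-\tau)},\qquad
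c(t)=1+\gamma\sum_{j=0}^\infty y(t-j\tau)^2,
\end{equation}
with $\omega\in\T^g$ and $\gamma>0$. Here $y$ is the first component of the real
solution of $\dot Y=BY$, formed with $q_\omega$ and $z=\lambda_D$, that tends to $0$
as $t\to-\infty$ and has $|Y(0)|=1$; it is unique up to sign. The velocity of
$q_{\omega,\gamma}$ is asymptotic to $\dot q_\omega$ as $t\to-\infty$, and to some
$\dot q_{\omega'}$ as $t\to+\infty$.
\end{enumerate}
Different parameters give different extremals.
\end{theorem}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:red} and~\ref{thm:torus} and
Lemma~\ref{lem:map}(iii). A complete extremal is determined by $J(0)$. So the same
two theorems show that the $q_\omega$ are distinct, and that any other complete
extremal with discriminant $\cosh\Omega_D$ requires $D$ to be capped and has
$\lambda=\lambda_D$ as an eigenvalue of $J(0)$. It remains to find these other
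extremals.

We shall use the identity $\frac{d}{dt}y_n^2=a_ny_ny_{n+1}-a_{n-1}y_{n-1}y_n$,
which follows from \eqref{lax}. By \eqref{gron}, it can be summed over any
half-line on which $y$ is square summable.

\emph{Inserting the eigenvalue.}
Start from $q_\omega$. The matrix $\Pi$ is holomorphic at $\lambda$ and
$\sinh\Omega_D(\lambda)=0$, so $M(\lambda,t)=\pm I$ by \eqref{MPi}. Every solution
of \eqref{lax} with $z=\lambda$ therefore satisfies
\begin{equation}
\label{shift}
y_n(t+\tau)=\pm y_{n+1}(t).
\end{equation}
Take the real solution with $Y_0(0)\in\ell^-$ and $|Y_0(0)|^2=\gamma$. By
\eqref{shift} and \eqref{gron}, $Y_0(t)\to0$ as $t\to-\infty$. No independent
solution does so, because $\tr B=0$. Thus $y_0=\pm\sqrt\gamma\,y$, and the function
$c$ in \eqref{qgamma} has
\[
c_n=1+\sum_{j\le n}y_j^2 .
\]
It satisfies \eqref{c} with $\varepsilon=1$, so $q_{\omega,\gamma}$ is a complete
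extremal. As $t\to-\infty$ we have $c\to1$ and $\dot c\to0$. Hence
$\dot q_{\omega,\gamma}-\dot q_\omega\to0$, and by Remark~\ref{rem:cont}(a) the
discriminant is unchanged. Since $\lambda$ is not an eigenvalue of $J_\omega$, we
have $c_n\to\infty$ as $n\to+\infty$. Therefore
\begin{equation}
\label{inv}
\sum_{j>n}\tilde y_j^2=1/c_n ,
\end{equation}
and $\tilde y$ is a unit eigenvector for $q_{\omega,\gamma}$.

\emph{Removing the eigenvalue.}
Let $q$ be a complete extremal with discriminant $\cosh\Omega_D$, and let $\phi$ be
a real unit eigenvector of $J(0)$ with eigenvalue $\lambda$. Extend $\phi$ in time
by \eqref{lax}. It remains a unit eigenvector. The eigenvalue is simple, so $\phi$
satisfies \eqref{shift}. Put
\[
c_n^-=\sum_{j>n}\phi_j^2 .
\]
These numbers are positive, because two consecutive entries of $\phi$ cannot
vanish, and they satisfy \eqref{c} with $\varepsilon=-1$. Lemma~\ref{lem:dc} gives
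a complete extremal $q^-$ with $\dot q^--\dot q\to0$ as $t\to-\infty$, hence with
the same discriminant. It also gives a solution $\tilde\phi$ for $q^-$ with
\[
1+\sum_{j\le n}\tilde\phi_j^2=1/c_n^- .
\]
This solution is square summable at $-\infty$ but not at $+\infty$. So $\lambda$ is
not an eigenvalue for $q^-$, and $q^-=q_\omega$ for some $\omega$. The last display
then says that $q=q_{\omega,\gamma}$, where $\gamma$ is the squared norm of the
vector $Y_0(0)$ of $\tilde\phi$. By \eqref{inv}, this procedure applied to a given
$q_{\omega,\gamma}$ returns the same $\omega$ and $\gamma$. The parameters are
therefore unique.

Finally, apply Lemma~\ref{lem:dc} to $q$ with $c_n^+=\sum_{j\le n}\phi_j^2$ and
$\varepsilon=1$. The resulting extremal $q^+$ has $\dot q^+-\dot q\to0$ as
$t\to+\infty$. Its transformed solution is square summable at $+\infty$ but not at
$-\infty$. As before, $q^+=q_{\omega'}$ for some $\omega'$.
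\end{proof}


\subsection{Degrees of freedom and the infinite horizon}
\label{sub4}

Tori of every dimension occur in Theorem~\ref{thm:main}. The momentum alone
decides how large the dimension can be. Let $0=\nu_0<\nu_1<\nu_2<\cdots$ be the
nonnegative roots of $\tan\nu=\nu$, and put
\[
p_k=\frac1\tau\Bigl(1+\nu_k^2-\log\frac{1+\nu_k^2}{\tau^2}\Bigr).
\]

\begin{theorem}[Sharp count of the degrees of freedom]
\label{thm:count}
Every complete extremal has $C_1\ge p_0$. If $p_k<p\le p_{k+1}$, then the largest
dimension of a torus \eqref{qomega} with momentum $C_1=p$ is exactly $2k+1$.
\end{theorem}

\begin{proof}
By \eqref{exp}, the momentum is a function $C_1(D)$ of the antenna. Let
$D'\subsetneq D$ be antennas. They agree outside a bounded set, so
$\psi=\Omega_D^{-1}\circ\Omega_{D'}$ extends by reflection to a neighbourhood of
infinity. Comparing the two expansions \eqref{exp} gives
\[
\psi(z)=z-\frac{2\bigl(C_1(D')-C_1(D)\bigr)}{\tau z}+O(z^{-2}).
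\]
Thus $2(C_1(D')-C_1(D))/\tau$ is the half-plane capacity of the nonempty hull
$\Omega_D^{-1}(D\setminus D')$. This capacity is positive \cite[Chapter 3]{Lawler},
so $C_1(D')>C_1(D)$.

Consider next the affine extremal $q(t)=-(2t/\tau)\log a$ with
$\alpha=\tau a\ge1$. Its coefficients $a$ and $b$ are constant. For
$z=b+a(\zeta+\zeta^{-1})$ with $|\zeta|>1$, the solution of \eqref{lax} that decays
at $n=-\infty$ is
\begin{equation}
\label{free}
y_n(t)=\zeta^n\exp\bigl(\tfrac12a(\zeta-\zeta^{-1})t\bigr).
\end{equation}
Hence $\Omega=\frac12\alpha(\zeta-\zeta^{-1})-\log\zeta$. This function has no
critical point for real $\zeta$ with $|\zeta|>1$, so the antenna has no arms. Its
mast has height
\[
\max_{0\le\vartheta\le\pi}(\alpha\sin\vartheta-\vartheta)=\nu-\arctan\nu,\qquad
\nu=\sqrt{\alpha^2-1},
\]
and its momentum is $\tau a^2-(2/\tau)\log a$. The height equals $\pi k$ exactly
when $\nu=\nu_k$. So the antenna with $h=\pi k$ and no arms has momentum $p_k$.

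By monotonicity, $C_1(D)\ge p_0$ for every $D$. If $C_1(D)\le p_{k+1}$, then either
$h<\pi(k+1)$, or $h=\pi(k+1)$ and there are no arms. In both cases there are at
most $k+1$ left arms and $k$ right arms, so $g\le2k+1$.

Conversely, let $D_s$ have a mast of height $\pi k+s$, all these $2k+1$ arms with
length $s$, and no other arm. For $s>0$ it is not capped and has genus $2k+1$. The
hull $\Omega_{D_0}^{-1}(D_0\setminus D_s)$ consists of finitely many slits that
grow continuously with $s\ge0$. By Carath\'eodory's kernel theorem its half-plane
capacity, and hence $C_1(D_s)$, is continuous in $s$. We have $C_1(D_0)=p_k$, and
$C_1(D_s)\ge p_j$ as soon as $\pi k+s\ge\pi j$. Since $p_j\to\infty$, every value
$p>p_k$ is attained.
\end{proof}

Our last result returns to problems with an initial history, on an infinite
horizon. It assumes that the extremal exists, but nothing about its behaviour at
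infinity.

\begin{theorem}[Infinite horizon]
\label{thm:horizon}
Let $q$ be an extremal on $[t_1,\infty)$, with any continuous history on
$[t_1-\tau,t_1]$. Then its discriminant is $\cosh\Omega_D$ for an antenna $D$, and
one of the extremals \eqref{qomega} of that antenna satisfies
\[
\lim_{t\to+\infty}\bigl(\dot q(t)-\dot q_\omega(t)\bigr)=0 .
\]
\end{theorem}

\begin{proof}
The first assertion follows from Remark~\ref{rem:cont}(b) and
Theorem~\ref{thm:red}. Let $E=E_D$, and let $w=\sinh\Omega_D/\sqrt{R_E}$, a nonzero
real entire function.

Fix $t_0=t_1+2\tau$. By Lemma~\ref{lem:bound}, the numbers $a_n(t_0)$, $b_n(t_0)$,
$n\ge0$, define a bounded half-line Jacobi operator, with Weyl function $m_+$. The
proof that $M=M(z,t_0)$ preserves $\ell^+$ involves only $n\ge0$ and $t\ge t_0$, so
it still applies. Hence $M_{21}m_++M_{22}$ is an eigenvalue of $M$. Being
holomorphic in $\C_+$, it equals $e^{\pm\Omega_D}=\Delta\pm w\sqrt{R_E}$ with a
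fixed sign. This function is not entire, so $M_{21}\not\equiv0$ and
\[
m_+=\frac{\Delta-M_{22}\pm w\sqrt{R_E}}{M_{21}} .
\]
The spectral measure has compact support. By this formula it is the sum of finitely
many atoms and of a measure on $E$ with density $|w\sqrt{R_E}/M_{21}|/\pi$. The
density has finitely many zeros, each of finite order, so
Theorem~\ref{thm:szego} applies. It gives an operator in $\mathcal T(E)$, which is
the operator of some $q_\omega$ at time $t_0$.

Suppose that $\dot q-\dot q_\omega$ stays away from $0$ along times
$t_0+n_j\tau+s_j$, with $n_j\to\infty$ and $s_j\in[0,\tau]$. By
Remark~\ref{rem:cont}(b), along a subsequence the translates of $q$ and $q_\omega$
by $t_0+n_j\tau$ converge to two complete extremals with different velocities. By
Theorem~\ref{thm:szego} the two limits have the same operator $J(0)$. This is
impossible, since $J(0)$ determines a complete extremal.
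\end{proof}


\section{Examples}
\label{sec:ex}

We apply Theorem~\ref{thm:main} to localized motions (Example~\ref{ex:1}) and
Theorem~\ref{thm:count} to motions of low momentum (Example~\ref{ex:2}).

\begin{example}
\label{ex:1}
Let $q$ be a complete extremal whose velocity has a limit as $t\to+\infty$ or as
$t\to-\infty$. By Remark~\ref{rem:cont}(b), it has the discriminant of an affine
extremal. The spectrum of the latter is one interval, so $g=0$. If $q$ is not
affine, it is given by \eqref{qgamma}, with $y$ proportional to $y_0$ in
\eqref{free} for a real $\zeta$, $|\zeta|>1$. Condition \eqref{shift} forces
$\zeta=e^\kappa$ with $\kappa=\tau a\sinh\kappa>0$. After a translation of time,
\begin{equation}
\label{sol}
q(t)=\frac{2t}\tau\log\frac{\tau\sinh\kappa}\kappa
+\log\frac{\cosh\bigl(\kappa(t-\tau)/\tau\bigr)}{\cosh(\kappa t/\tau)},
\end{equation}
which is Toda's soliton. Thus \eqref{EL} has no front and no other solitary wave,
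whatever its sign or rate of decay.

This extremal also shows that the memory term in $C_2$ cannot be omitted. Up to
sign, the pointwise expression that \cite{FT} attaches to time translations is
$\frac12\dot q(t)^2+a(t-\tau)^2$. Along \eqref{sol}, the first term is symmetric
about $t=\tau/2$ and the second about $t=\tau$. If their sum were constant, then
$a$ would be periodic. But $a$ is not constant and has a limit at infinity.
\end{example}

\begin{example}
\label{ex:2}
Suppose that $C_1\le p_1$, where $\nu_1\approx4.493$. By the proof of
Theorem~\ref{thm:count}, the only possible arm is the left arm at height $0$.
Without it the extremal is affine. With it and $h>0$, the genus is $1$ and
\eqref{qomega} is a cnoidal wave. With it and $h=0$, the antenna is capped, and we
get an affine extremal and the solitons \eqref{sol}. In this range Toda's list of
waves is complete. It consists of the same kinds of motion as the phase plane of a
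scalar problem without delay: equilibria, closed orbits and separatrices.

For every $C_1>p_1$ this is no longer so, since there are three-dimensional tori of
extremals. New homoclinic motions also occur beyond this threshold. For instance,
the antenna with $h=\pi$, $u_0=0$ and $u_1,v_1>0$ is capped and has genus $1$.
Formula \eqref{qgamma} then gives a soliton that travels on a cnoidal wave at
exactly the speed of that wave.
\end{example}


\end{document}
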